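# Tenability at Bounded Degree: Realizability and the Limits of Absoluteness

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong tenability, tenability and static tenability model defense that depends on the opponent's line of attack. Andrews, San Mauro and Spoerl, who introduced them, showed that each implies the next and that all three are absolute. We determine how far these results extend.

Three nonempty subset-closed families on a countable set are the strongly tenable, tenable and statically tenable sets of a countable finitary framework if and only if they form a chain whose outer members are compact and whose middle member is analytic. Degree at most 20 always suffices. On a finite set, every such chain is realized by a finite framework.

Consequently, tenability is $\Sigma^1_1$-complete on computably finitary frameworks of degree at most 20, while the other two notions are $\Pi^0_1$. Whether every tenable set lies in a maximal one is $\Pi^1_3$-complete on this class. For one framework in the class, that statement is independent of ZFC, provided ZFC is consistent. We also show that, contrary to a claim in the original paper, tenability need not pass to subsets in infinite frameworks.

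## 1 Introduction

An abstract argumentation framework (AF) is a set of arguments with an attack relation (Dung 1995). Admissibility asks for one consistent position that answers every attack. Andrews, San Mauro and Spoerl (2026) replace this demand by a dispute in which the proponent may adapt her answers to a consistent opponent. They obtain three notions, related by strict implications:

$$\text{strongly tenable}\ \Longrightarrow\ \text{tenable}\ \Longrightarrow\ \text{statically tenable}.$$

They classify the complexity of these notions on finite AFs and prove that they are absolute between transitive models of set theory. They also show that compactness fails, using an argument with infinitely many attackers, and they propose the study of maximal tenable sets.

This leaves two questions. Do the three notions obey any further laws? And do the difficulties of the infinite setting disappear in *finitary* AFs, where each argument has finitely many attackers? Three lines of earlier work provide the background.

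- **Realizability.** Dunne et al. (2015) characterize the extension families of several classical semantics, and Dunne et al. (2016) study pairs of semantics. These families obey strong combinatorial constraints.
- **Existence.** Every admissible set lies in a preferred extension (Dung 1995). Semi-stable and stage extensions can fail to exist, but they exist in finitary AFs (Weydert 2011; Baumann and Spanring 2015).
- **Complexity.** Credulous acceptance for the admissible, complete and stable semantics drops from $\Sigma^1_1$-complete to $\Pi^0_1$-complete on computably finitary AFs (Andrews and San Mauro 2025). Xu and Luo (2026) continue this study for the grounded and preferred semantics.

We show that strong and static tenability become compact in finitary AFs, whereas tenability can define any nonempty subset-closed analytic family, even at bounded degree. Moreover, the three families can be prescribed simultaneously. The complexity and independence results follow from this realization theorem.

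Section 2 explains the mechanisms, Section 3 fixes definitions, and Section 4 states the results. Sections 5 and 6 contain comparisons and open questions. All proofs are in the supplementary material.

## 2 Motivation

In the tenability game the opponent, *Opp*, must defend his own arguments against the proponent, *Pro*. She can therefore force him to make commitments.

**Forced defense.** Let $\mathcal R$ be the AF with the attacks

$$b_0,b_1,b_2\to a,\qquad b_1\leftrightarrow b_2,\qquad c_1\leftrightarrow c_2,\qquad c_i\to b_0,b_i\quad(i=1,2),$$
$$w_0\to c_1,c_2,\qquad w_{n+1}\to w_n\quad(n\in\mathbb N).$$

This is the disjunctive reinstatement pattern of Andrews et al., extended by $b_0$ and a ray. By playing $b_0$, Opp makes Pro choose between $c_1$ and $c_2$. To exploit her choice he must defend $b_0$ with $w_0$. If Pro holds $w_1,w_3,\dots,w_{2n-1}$, he must then play $w_2,w_4,\dots,w_{2n}$ in the same move. A single move by Pro can thus have consequences arbitrarily far away.

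**Unbounded choice.** Now give the ray an exit at each position. Arrange that Pro survives only if she drives Opp to an exit at once, and that each exit commits her to a different claim. Her move is finite, so she must choose a natural number. An AF of bounded degree can therefore express an infinite disjunction.

**Hiding.** Exact realization requires that auxiliary arguments belong to no tenable set. We replace each of them by a directed three-cycle. A member of such a cycle cannot be maintained on its own. Pro can still use it against an argument that Opp holds, because the whole cycle is then unavailable to him.

## 3 Notions of Tenability

We write $x\to y$ for an attack and $x\leftrightarrow y$ for a mutual attack. For a set $A$ of arguments, $A^+$ is the set of arguments attacked by $A$, and $A^-$ is the set of attackers of $A$. A *threat* to $A$ is a member of $A^-\setminus A^+$. We say that $A$ is *as cogent as* $B$, written $A\succeq B$, if $A$ is conflict-free and $B$ contains no threat to $A$.

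**Definition 3.1** (Andrews et al. 2026). Let $A$ be conflict-free.

1. $A$ is *statically tenable* if every finite conflict-free $B$ admits some $C\supseteq A$ with $C\succeq B$.
2. In the *strong tenability game*, Pro initially holds $A$ and Opp holds $\emptyset$. Starting with Opp, they alternately add finitely many arguments to their own sets, which must stay conflict-free. Opp's new set must contain a threat to Pro's set. Pro's new set must be as cogent as Opp's set.
3. The *tenability game* has the further rule that Opp's new set must be as cogent as Pro's set.

A player with no legal move loses, and Pro wins infinite plays. The set $A$ is *strongly tenable*, or *tenable*, if Pro has a winning strategy in the corresponding game.

The *profile* of $\mathcal F$ is the triple $(\mathrm{str}(\mathcal F),\mathrm{ten}(\mathcal F),\mathrm{sta}(\mathcal F))$ of its families of strongly tenable, tenable and statically tenable sets. An AF has *degree at most $d$* if each argument has at most $d$ neighbors, counting both attackers and targets. It is *computably finitary* if its arguments form a computable set and the finite list of attackers of each argument can be computed.

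A family of sets is *hereditary* if it is closed under subsets. For countable $V$, we give $2^V$ the product topology. A hereditary family is then compact exactly when it contains every set whose finite subsets it contains. A family is *analytic* if it is the projection of a closed subset of $2^V\times\mathbb N^{\mathbb N}$.

## 4 Mathematical Analysis

We begin with the constraints on a profile. The inclusions in (1) are due to Andrews et al.

**Proposition 4.1.**

1. In every AF, $\emptyset\in\mathrm{str}(\mathcal F)\subseteq\mathrm{ten}(\mathcal F)\subseteq\mathrm{sta}(\mathcal F)$, and deleting finitely many members of a tenable set leaves a tenable set.
2. If $\mathcal F$ is countable, then $\mathrm{ten}(\mathcal F)$ is analytic.
3. If $\mathcal F$ is countable and finitary, then $\mathrm{str}(\mathcal F)$ and $\mathrm{sta}(\mathcal F)$ are hereditary and compact.

Andrews et al. (2026, Proposition 4.4 and Section 4.1) state that tenability is hereditary in all AFs. By (1), this is correct for finite AFs. It fails for infinite ones.

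**Proposition 4.2.** In the AF $\mathcal R$, which has degree four, $\{a,w_1,w_3,w_5,\dots\}$ is tenable and $\{a\}$ is not.

Our main theorem says that, for hereditary families, Proposition 4.1 lists all the constraints.

**Theorem 4.3.** Let $V$ be countable, and let $\mathcal S,\mathcal T,\mathcal U\subseteq2^V$ be nonempty and hereditary. The following are equivalent.

1. $(\mathcal S,\mathcal T,\mathcal U)$ is the profile of a countable finitary AF containing $V$.
2. It is the profile of a countable AF of degree at most 20 containing $V$.
3. $\mathcal S\subseteq\mathcal T\subseteq\mathcal U$, the families $\mathcal S$ and $\mathcal U$ are compact, and $\mathcal T$ is analytic.

If $V$ is finite, the AF in (2) can be taken finite.

The realization is exact: no argument outside $V$ is accepted under any of the three notions. For example, the tenable sets of an AF of degree at most 20 can be precisely the finite subsets of $\mathbb N$, or precisely the sets of density zero. In both cases there is no maximal tenable set.

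For finite AFs heredity is automatic, so we obtain a complete classification.

**Corollary 4.4.** The profiles of finite AFs are exactly the chains $\mathcal S\subseteq\mathcal T\subseteq\mathcal U$ of nonempty hereditary families on finite sets.

### 4.1 Computable frameworks and maximal tenable sets

In the next theorem an AF is given by an index, which is assumed to be valid. Maximality refers to inclusion.

**Theorem 4.5.** For computably finitary AFs:

1. Strong tenability and static tenability of a singleton are $\Pi^0_1$.
2. Tenability of a singleton is $\Sigma^1_1$-complete, as is membership of an argument in some tenable set.
3. The existence of a maximal tenable set is $\Sigma^1_2$-complete.
4. The property that every tenable set lies in a maximal tenable set is $\Pi^1_3$-complete.

All lower bounds hold for AFs of degree at most 20.

The absoluteness theorem of Andrews et al. concerns the tenability of a given set. It does not extend to the analogue of Dung's theorem on preferred extensions.

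**Theorem 4.6.** There is a computably finitary AF of degree at most 20 for which ZFC proves the equivalence of the following statements:

1. Every tenable set is contained in a maximal tenable set.
2. Every real is constructible.

In particular, if ZFC is consistent, it neither proves nor refutes (1).

By Theorem 4.5(3) and Shoenfield's absoluteness theorem, forcing cannot change whether a computably finitary AF has *some* maximal tenable set.

## 5 Comparison to other semantics

The table concerns computably finitary AFs. Its first row is due to Andrews and San Mauro (2025) and Dung (1995). The other two positive entries in the last column follow from Proposition 4.1(3) and Zorn's lemma.

| Semantics | Credulous acceptance | Does every accepted set lie in a maximal one? |
|---|---|---|
| Admissibility | $\Pi^0_1$-complete | Yes |
| Strong tenability | in $\Pi^0_1$ | Yes |
| Tenability | $\Sigma^1_1$-complete | Not always, and this can be independent of ZFC |
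| Static tenability | in $\Pi^0_1$ | Yes |

Andrews and San Mauro (2025) also obtain $\Sigma^1_1$-completeness on finitary AFs, for conflict-free and naive sets that are required to be infinite. That phenomenon needs unbounded degree: at bounded degree, an infinite conflict-free set exists as soon as infinitely many arguments are not self-attacking.

On finite AFs, strong tenability and tenability are both PSPACE-complete (Andrews et al. 2026). Theorem 4.5 separates their complexities, although the two games differ in only one rule.

## 6 Discussion

Requiring Opp to defend his arguments lets a local attack structure express arbitrary analytic conditions. A theory of maximal tenable sets must therefore allow for nonexistence, even at bounded degree. Maximal variants of the other two notions have no such difficulty in countable finitary AFs.

### Conclusions and future work

Theorem 4.3 does not describe the non-hereditary families of tenable sets, which occur by Proposition 4.2. Their classification remains open. We have also not optimized the constant 20, and we do not know the least degree at which the theorem holds.

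## 7 Supplementary Material

### 7.1 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* (1) There is no threat to $\emptyset$. Strong tenability implies tenability because the additional rule restricts only Opp.

Let $A$ be tenable, let $B$ be finite and conflict-free, and put $B'=B\setminus A^+$. If $B'$ does not attack $A$, put $C=A$. Otherwise $B'$ is a legal opening against $A$, and we let $C$ be Pro's winning reply. In both cases $C\supseteq A$ and $C\succeq B$. Thus $A$ is statically tenable.

Suppose also that $X\subseteq A$ and $A\setminus X$ is finite. In the game from $X$, Pro may answer an opening $B$ by this same $C$. Any next move of Opp is also legal in the game from $A$: as an opening in the first case, and as a second move in the other. Pro follows her winning strategy from there.

(2) A strategy can be coded as a function from finite sequences of finite sets to finite sets. The assertion that it always gives a legal reply is arithmetical in the strategy, $A$ and $\mathcal F$. Hence tenability of $A$ is $\Sigma^1_1$, uniformly in $\mathcal F$.

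(3) Let $A_0,A_1,\dots$ be strongly tenable, and suppose that each member of $A$ lies in all but finitely many $A_n$. We show that $A$ is strongly tenable. Constant sequences then give heredity, and convergent sequences give closedness, hence compactness.

Pro simulates the games from all the $A_n$ and keeps an infinite set of active indices. Let $P_n$ be her set in game $n$. When Opp plays $O$, she passes $O$ to each active game in which it contains a threat, and replies there by her winning strategy. Now $P_n\succeq O$ for every active $n$.

Since $O^-$ is finite, infinitely many active indices give the same set $D=P_n\cap O^-$. She keeps only these indices and plays $A\cup D$. The sets $D$ are finite and increase from round to round. Every finite subset of $A\cup D$ lies in some active $P_n$, so $A\cup D$ is conflict-free. For the same reason, any member of $O$ attacking $A\cup D$ attacks some active $P_n$, and is therefore attacked by $D$. The reply is legal.

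One round of this argument proves the static case. ∎

*Proof of Proposition 4.2.* Let $A=\{a,w_1,w_3,\dots\}$. In the game from $A$, a legal set of Opp containing $w_{2n}$ must contain $w_{2n+2}$. His sets are finite, so he can never hold $w_0$.

Given an opening $B$, let $i=1$ if $b_1\in B$ and $i=2$ otherwise. Pro plays $A\cup\{c_i\}$. The only threat to this set is $b_{3-i}$, which is not in $B$, so the reply is legal.

A further move of Opp must contain $b_{3-i}$, which requires $b_i\notin B$. As $B$ contains a threat to $A$, it follows that $b_0\in B$. So Opp must attack $c_i$. The attackers of $c_i$ are $w_0$, which he cannot hold, and $c_{3-i}$, which conflicts with $b_0$. Hence he has no move.

In the game from $\{a\}$, Opp opens with $\{b_0\}$. Pro's reply $P$ is finite and contains $a$ and some $c_i$. Choose $N$ with $w_{2N+1}\notin P$. Opp plays
$$\{b_0,b_{3-i},w_0,w_2,\dots,w_{2N}\}.$$
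This set is conflict-free. Its attackers in $P$ are among $c_i,w_1,\dots,w_{2N-1}$, all of which it attacks. The attackers of $b_{3-i}$ are $b_i$ and $c_{3-i}$, and both conflict with $P$. Thus the move is legal and has no reply. ∎

The published proof of heredity passes Opp's moves from the game on the smaller set to the game on the larger set. In $\mathcal R$, his second move is not legal in the latter game.

### 7.2 Proof of Theorem 4.3

We first describe profiles in propositional terms, and then translate these descriptions into AFs.

#### Specifications

**Definition 7.1.** A *specification* $\Theta$ consists of:

- a countable set of variables, including the members of $V$ and a variable $s\notin V$;
- a set $\Phi$ of finite nonempty clauses;
- a nonempty countable set of *lists*, each a nonempty finite or infinite sequence of variables, called its *entries*.

For $A\subseteq V$, an *$A$-model* is a model of $\Phi$ in which every member of $A$ is true. Define

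$$\begin{aligned}
\mathcal U_\Theta&=\{A:\text{there is an $A$-model}\},\\
\mathcal S_\Theta&=\{A:\text{some $A$-model makes $s$ true}\},\\
\mathcal T_\Theta&=\mathcal S_\Theta\cup\{A:\text{some $A$-model makes an entry of every list true}\}.
\end{aligned}$$

**Lemma 7.2.** Without changing these three families, and preserving finiteness, we may assume:

- **(N1)** Each clause has at most three literals, and each literal lies in at most three clauses.
- **(N2)** All entries, within and across lists, are distinct variables outside $V$. None occurs positively in $\Phi$.
- **(N3)** Each list $L$ has its own variable $h_L$, neither an entry nor a member of $V$, which has the same value as $s$ in every model of $\Phi$.

*Proof.* Replace each occurrence of a variable $x$ in a list by a fresh $x'$, and add the clause $\neg x'\vee x$. Add fresh variables $h_L$, with two clauses each expressing $h_L=s$. Repeatedly split any clause $\ell_1\vee\dots\vee\ell_n$ with $n>3$ into $\ell_1\vee\ell_2\vee u$ and $\neg u\vee\ell_3\vee\dots\vee\ell_n$, where $u$ is fresh.

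Enumerate the resulting clauses as $C_1,C_2,\dots$. For each variable $x=x^0$ that is not an entry, and each clause $C_j$, introduce a fresh $x^j$. Replace $x$ by $x^j$ in $C_j$, and add two clauses expressing $x^{j-1}=x^j$. Now (N1)–(N3) hold.

Each old model extends to a new one with $x'=x$. Each new model restricts to an old one, and it makes $x$ true whenever it makes $x'$ true. So the three families are unchanged. ∎

#### The framework

Fix a specification satisfying (N1)–(N3). We first build an AF $\mathcal H$, whose arguments are divided into *statements* and *questions*. The clause part is a variant of the standard encoding of Dimopoulos and Torres (1996).

For each list $L=(x_1,x_2,\dots)$, introduce two new variables $p_0,p_1$, statements $c_i,d_i$, and questions $k_0,k_1,y_0,y_i,z_i$. Here $i\geq1$ ranges over the positions of $L$. We attach a superscript $L$ to these objects when necessary. All literals, including those of $p_0,p_1$, are statements, and we identify each variable with its positive literal. Each clause of $\Phi$ is a question.

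The attacks come in four groups.

**Clauses.** Put $x\leftrightarrow\neg x$ for every variable $x$, and $C\leftrightarrow\ell$ for every literal $\ell$ of a clause $C$.

**Tests.** For each list, put $k_j\leftrightarrow\neg p_j$ and $k_j\leftrightarrow h_L$ for $j=0,1$. Let any two of $k_0,k_1,z_1$ attack each other.

**Prompts.** A *prompt* $(q,u,q')$ consists of the attacks $u\to q$ and $q'\to u$, together with $q\to\neg u$ if $u$ is a variable. Each list has the prompts

$$(y_0,p_0,y_1),\quad(y_0,p_1,y_1),\quad(y_i,c_i,y_{i+1}),\quad(y_i,x_i,z_i),\quad(z_i,d_i,z_{i-1}).$$

We read $z_0$ as $z_1$. If $L$ has finite length $n$, we read $y_{n+1}$ as $y_n$.

**Spine.** Number the members of $V$ and the questions introduced so far by a bijection $\iota$ onto an initial segment $I$ of $\mathbb N$. For each $m\in I$, add a statement $r_m$ and a *spine question* $a_m$. Put

$$a_m\leftrightarrow r_m,\qquad a_m\to r_{m\pm1}\ \ (m\pm1\in I),\qquad a_{\iota(v)}\to v,\qquad q\to r_{\iota(q)}$$

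for all $v\in V$ and all non-spine questions $q$.

Informally, the $c_i$ drive Opp out along the $y_i$, an entry $x_i$ is an exit, and the $d_i$ drive him back to $z_1$. Once he holds $z_1$, he cannot play $k_0$ or $k_1$.

There are no self-attacks in $\mathcal H$. The following facts are immediate from the construction, using (N2) and (N3) for the last.

- **(F1)** The only attacks between statements join complementary literals. The only attacks between questions are the mutual attacks among $k_0,k_1,z_1$ of one list.
- **(F2)** An attack $u\to q$ on a question is mutual unless it belongs to a prompt $(q,u,q')$.
- **(F3)** If $(q,u,q')$ is a prompt, the only attackers of $u$ are $q'$ and, when $u$ is a variable, $\neg u$.

A literal is adjacent to its complement, at most three clauses, and at most two other arguments. The questions $y_1$ and $z_1$ have at most six neighbors, and all remaining arguments have at most five. Hence $\mathcal H$ has degree at most six.

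Obtain $\mathcal F_\Theta$ by replacing each argument outside $V$ with three *copies* forming a directed cycle. Each member of $V$ is its own unique copy. For $x\neq y$, a copy of $x$ attacks a copy of $y$ exactly when $x\to y$ in $\mathcal H$. The degree of $\mathcal F_\Theta$ is at most $3\cdot6+2=20$.

**Lemma 7.3.** Every statically tenable set of $\mathcal F_\Theta$ is contained in $V$.

*Proof.* Let $x'$ be a copy of $x\notin V$, and let $x''$ be the copy of $x$ attacking it. An attacker of $x''$ is either the third copy, which $x'$ attacks, or a copy of an attacker of $x$, which attacks $x'$. So no set containing $x'$ is as cogent as $\{x''\}$. ∎

For a set $P$ in $\mathcal F_\Theta$, let $\bar P$ be its projection to $\mathcal H$. Then $P$ is conflict-free if and only if $\bar P$ is conflict-free and $P$ has at most one copy of each argument. We use two consequences for conflict-free sets $P$ and $O$.

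- **(C1)** If $q$ attacks $\bar P$ or is attacked by it, then $q\notin\bar P$. In that case $P$ attacks a given copy of $q$ exactly when $\bar P$ attacks $q$.
- **(C2)** Say that $P$ and $O$ *agree* if they contain the same copy of each member of $\bar P\cap\bar O$. If they agree, then $P\succeq O$ is equivalent to $\bar P\succeq\bar O$.

We describe strategies in $\mathcal H$, with the following **copy convention**. On first adding an argument, the player following the strategy takes the copy that the other player holds, if there is one, and any copy otherwise. The other player's moves are unrestricted.

#### Strategies for Pro

**Lemma 7.4.** We have $\mathcal U_\Theta\subseteq\mathrm{sta}(\mathcal F_\Theta)$, $\mathcal S_\Theta\subseteq\mathrm{str}(\mathcal F_\Theta)$ and $\mathcal T_\Theta\subseteq\mathrm{ten}(\mathcal F_\Theta)$.

*Proof.* Let $O$ be Opp's current set. It suffices that Pro's reply $P$ satisfy:

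- **(P1)** $\bar P$ consists of statements and contains no complementary pair.
- **(P2)** $\bar P$ attacks every question in $\bar O$.
- **(P3)** Each argument outside $V$ that Pro held before this reply attacks a question in $\bar O$.

Indeed, (P3), (C1) and the copy convention show that $P$ and $O$ agree. By (P1) and (F1), $\bar P$ is conflict-free and counterattacks every statement that attacks it. Thus (P2) and (C2) give $P\succeq O$.

Given an $A$-model, let $\alpha$ consist of its true literals and all the statements $r_m,c_i^L,d_i^L$. Then $A\subseteq\alpha$, and $\alpha$ attacks every question except possibly the $y_0^L,k_0^L,k_1^L$.

*Static tenability.* Let $A\in\mathcal U_\Theta$, and let $O$ be finite and conflict-free. For each list choose $j$ with $k_j\notin\bar O$, and add $p_j$ and $\neg p_{1-j}$ to $\alpha$. The resulting set satisfies (P1) and (P2), and (P3) is vacuous.

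*Strong tenability.* Let $A\in\mathcal S_\Theta$, and use a model with $s$ true. Then $\alpha$ contains every $h_L$. After adding every $p_0^L$, it attacks all questions. At each turn, Pro adds the finitely many members of this set that attack a question in $\bar O$. Conditions (P1)–(P3) hold throughout.

*Tenability.* By the preceding case, we may assume that the model makes an entry of every list true. At each turn Pro adds the following finitely many statements:

1. All members of $\alpha$ that attack a question in $\bar O$.
2. The literal $\neg p_j^L$, whenever $k_j^L\in\bar O$.
3. For each list whose $y_0$ has just entered $\bar O$, the statements
$$p_j,\quad c_1,\dots,c_{i-1},\quad x_i,\quad d_i,\dots,d_2.$$
Here she chooses $j$ with $k_j\notin\bar O$ and $i$ with $x_i\in\alpha$.

These additions ensure (P2).

Suppose that $(q,u,q')$ is a prompt, Pro holds $u$, and Opp's next legal set contains $q$. He must attack her copy of $u$. Both $u$ and, if it exists, $\neg u$ conflict with $q$. By (F3), his set therefore contains $q'$.

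Applying this repeatedly, we see that his next set after rule 3 contains
$$y_0,y_1,\dots,y_i,z_i,\dots,z_1.$$
So each statement added by rule 3 attacks one of his questions from then on. The same holds for rules 1 and 2, which gives (P3).

Finally, when Pro adds $p_j$, Opp does not hold $k_j$. All his later sets contain $z_1$, so he never holds $k_j$. Thus Pro never adds $\neg p_j$. Apart from the literals of $p_0^L,p_1^L$, all her statements lie in $\alpha$. This gives (P1). ∎

#### Strategies for Opp

Fix a nonempty $A\subseteq V$. Call a finite conflict-free set $Y$ of questions *anchored* if its spine questions are exactly $a_0,\dots,a_M$, where:

- $M\geq\iota(v)$ for some $v\in A$;
- $M\geq\iota(q)$ for every non-spine question $q\in Y\cup Y^-$.

Every finite conflict-free set of questions can be anchored by adding spine questions.

**Lemma 7.5.** Suppose that $O$ is conflict-free, $\bar O$ is anchored, $P\supseteq A$ and $P\succeq O$. Then every member of $\bar O$ is attacked by a statement in $\bar P$. In particular, $\bar O\cap\bar P=\emptyset$.

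*Proof.* By (C1), each member of $\bar O$ that attacks $\bar P$ is attacked by $\bar P$. The only attacker of $a_m$ is $r_m$. Starting from $a_{\iota(v)}\to v$ and moving along the spine in both directions, we obtain $r_0,\dots,r_M\in\bar P$.

Consequently every question in $\bar O$ attacks $\bar P$, and so has an attacker in $\bar P$. If that attacker were a question $q$, it would be a non-spine question attacking $r_{\iota(q)}\in\bar P$. This is impossible because $\bar P$ is conflict-free. ∎

**Lemma 7.6.** If $A$ lies outside $\mathcal U_\Theta$, $\mathcal S_\Theta$ or $\mathcal T_\Theta$, then it is respectively not statically tenable, not strongly tenable or not tenable.

*Proof.* *Static tenability.* Suppose that $A\notin\mathcal U_\Theta$. By propositional compactness, some finite $\Phi_0\subseteq\Phi$ has no model making $A$ true. Let $\bar O$ be an anchored set containing $\Phi_0$. By Lemma 7.5, the literals of a reply would form a consistent set that includes $A$ and meets every clause of $\Phi_0$. So there is no reply.

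*Strong tenability.* Suppose that $A\notin\mathcal S_\Theta$. By (N3) and compactness, each list $L$ has a finite $\Phi_L\subseteq\Phi$ with no model making $A\cup\{h_L\}$ true.

Suppose Pro holds $P$ with $p_j^L\in\bar P$. Call a conflict-free set $O$ *finishing* if $\bar O$ is anchored and includes $\Phi_L\cup\{k_j^L\}$. No superset of $P$ is as cogent as a finishing set. By Lemma 7.5, it would have to meet every clause of $\Phi_L$ and contain $\neg p_j^L$ or $h_L$. The first option conflicts with $p_j^L$, and the second contradicts the choice of $\Phi_L$. In particular, a finishing set contains a threat to $P$ and admits no reply.

Opp chooses a list and opens with $y_0$, anchored by spine questions. This set contains a threat $a_{\iota(v)}$ to $A$. By Lemma 7.5, Pro must add $p_0$ or $p_1$. Opp then extends his set to a finishing one and wins.

*Tenability.* Suppose that $A\notin\mathcal T_\Theta$. Then $A\notin\mathcal S_\Theta$, so the sets $\Phi_L$ are available.

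Call the spine questions, the clauses and the questions $y_0^L$ *basic*, and fix an enumeration of them. Say that a list is *exposed* in a set $Z\subseteq\mathcal H$ if $Z$ contains its $p_0$ or $p_1$ but none of its entries. We claim:

$(*)$ If a conflict-free set $Z\supseteq A$ attacks every basic question, then some list is exposed in $Z$.

Such a set $Z$ meets every clause and contains $p_0^L$ or $p_1^L$ for every $L$. If no list were exposed, its literals would extend to an $A$-model with a true entry in every list. This contradicts $A\notin\mathcal T_\Theta$, and proves $(*)$.

When Pro holds $P$, Opp enlarges his set in three steps.

1. If some list is exposed in $\bar P$, he chooses one such $L$ and a $j$ with $p_j^L\in\bar P$, and adds $\Phi_L\cup\{k_j^L\}$. Otherwise he adds a basic question that is a threat to $\bar P$, and also the first basic question he does not yet hold, if there is one.
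2. He takes the least superset closed under this rule: for each prompt $(q,u,q')$, if he holds $q$ and $u\in\bar P$, he adds $q'$.
3. He anchors the result by adding spine questions.

The threat required in step 1 exists. If it did not, then $\bar P$ would attack every basic question that attacks it. Moving along the spine, we would obtain $r_m\in\bar P$ for all $m\in I$. Then $\bar P$ would attack every basic question, and $(*)$ would give an exposed list.

We check by induction that the resulting set $O$ is a legal move.

- *It is finite.* The middle terms of prompts lie outside $V$, so Pro holds only finitely many of them. Each belongs to one prompt.
- *It is conflict-free.* Step 2 reaches a question $z_i^L$ only from another such question or through an entry of $L$ in $\bar P$. Pro's set only grows, so Opp holds no $z_i^L$ when $L$ is exposed. He adds a question $k_j^L$ only for an exposed list, and only in a finishing move, which ends the play. Now apply (F1).
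- *It is as cogent as $P$.* His earlier questions lie outside $\bar P$ by Lemma 7.5, and his new ones follow the copy convention. Thus $O$ and $P$ agree. By (F2) and step 2, $\bar O\succeq\bar P$, and (C2) applies.
- *It contains a threat.* Either it is finishing, or step 1 and (C1) supply a threat.

So Opp is never stuck. If the play were infinite, no list would be exposed at any of his turns, and he would eventually play every basic question. Let $Z$ be the union of the sets $\bar P$. It is conflict-free and has no exposed list. By Lemma 7.5, it attacks every basic question. This contradicts $(*)$, so Opp wins. ∎

Together with Proposition 4.1(1), Lemmas 7.3, 7.4 and 7.6 show that the profile of $\mathcal F_\Theta$ is

$$\bigl(\{\emptyset\}\cup\mathcal S_\Theta,\ \{\emptyset\}\cup\mathcal T_\Theta,\ \{\emptyset\}\cup\mathcal U_\Theta\bigr).\tag{$\dagger$}$$

#### Completing the proof

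*Proof of Theorem 4.3.* Clearly (2) implies (1), and (1) implies (3) by Proposition 4.1. Assume (3). By Lemma 7.2 and $(\dagger)$, it suffices to find a specification with families $\mathcal S,\mathcal T,\mathcal U$.

For a finite set $E$ of variables, write $N(E)=\bigvee_{x\in E}\neg x$. With $E$ ranging over the finite subsets of $V$, begin with the clauses

$$N(E)\quad(E\notin\mathcal U),\qquad N(E\cup\{s\})\quad(E\notin\mathcal S).$$

Since $\mathcal S\subseteq\mathcal U$ are compact and hereditary, these give $\mathcal S_\Theta=\mathcal S$ and $\mathcal U_\Theta=\mathcal U$. Every further clause will contain the negation of a new variable, so these equalities will persist.

If $V$ is finite, add a variable $t$, the single list $(t)$, and the clauses $N(E\cup\{t\})$ for $E\notin\mathcal T$. Then $\mathcal T_\Theta=\mathcal S\cup(\mathcal T\cap\mathcal U)=\mathcal T$. The specification is finite, and so is the AF.

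Otherwise identify $V$ with $\mathbb N$. Write $\mathcal T$ as the projection of a closed subset of $2^{\mathbb N}\times\mathbb N^{\mathbb N}$, and code each coordinate pair $(b,k)$ by $2k+b$. This gives a tree $T\subseteq\mathbb N^{<\mathbb N}$ such that

$$\mathcal T=\{\mathrm{odd}(f):f\text{ is a path through }T\},\qquad \mathrm{odd}(f)=\{n:f(n)\text{ is odd}\}.$$

Add variables $e_{n,i}$, a list $(e_{n,0},e_{n,1},\dots)$ for each $n$, and the clauses

$$N(\{e_{n,\tau(n)}:n<|\tau|\})\quad(\tau\in\mathbb N^{<\mathbb N}\setminus T),\qquad N(\{n,e_{n,i}\})\quad(n\in V,\ i\text{ even}).$$

If an $A$-model has a true entry $e_{n,f(n)}$ in every list, then $f$ is a path through $T$ and $A\subseteq\mathrm{odd}(f)$. By heredity, $A\in\mathcal T$. Conversely, if $A=\mathrm{odd}(f)$ for a path $f$, make exactly the members of $A$ and the $e_{n,f(n)}$ true. This is an $A$-model because $A\in\mathcal U$. Hence $\mathcal T_\Theta=\mathcal S\cup\mathcal T=\mathcal T$. ∎

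Corollary 4.4 follows from Theorem 4.3 and Proposition 4.1.

### 7.3 Proofs of Theorems 4.5 and 4.6

**Lemma 7.7.** From a $\Sigma^1_1$ definition of a nonempty hereditary family $\mathcal T\subseteq2^{\mathbb N}$, one can compute an index of a computably finitary AF of degree at most 20 whose family of tenable sets is $\mathcal T$.

*Proof.* Use the preceding construction with $\mathcal S=\{\emptyset\}$ and $\mathcal U=2^{\mathbb N}$. The normal form theorem for $\Sigma^1_1$ formulas uniformly supplies a computable tree $T$. The clauses can then be enumerated effectively without repetition.

After normalization, the clauses containing a variable $x^j$ can be read off from $C_j$ and the adjacent equivalences. The unique clause containing a given entry can be found by search. Choose $\iota$ computable. All other attacks are given explicitly, so the neighbors of each argument can be listed. ∎

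**Lemma 7.8.** From a $\Pi^1_1$ relation $R$ on $2^{\mathbb N}\times2^{\mathbb N}$, one can uniformly define a nonempty hereditary $\Sigma^1_1$ family $\mathcal T_R$ such that:

1. $\mathcal T_R$ has a maximal member if and only if $\exists x\,\exists y\,R(x,y)$.
2. Every member of $\mathcal T_R$ lies in a maximal one if and only if $\forall x\,\exists y\,R(x,y)$.

*Proof.* Use the ground set $\mathbb N\times\mathbb N\times\{0,1\}$, computably identified with $\mathbb N$. For $n\geq1$ and $x_0,\dots,x_n\in2^{\mathbb N}$, put

$$[x_0,\dots,x_n]=\{(i,m,x_i(m)):i\leq n,\ m\in\mathbb N\}.$$

Call this set an *attempt* if $R(x_0,x_i)$ fails for all $1\leq i<n$. Let $\mathcal T_R$ consist of all subsets of attempts. It is nonempty, hereditary and $\Sigma^1_1$.

One attempt is contained in another exactly when its sequence is an initial segment of the other's. Thus the maximal members of $\mathcal T_R$ are the attempts $[x_0,\dots,x_n]$ for which $R(x_0,x_n)$ holds. Since every $[x,y]$ is an attempt, (1) follows.

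If $\forall x\,\exists y\,R(x,y)$, then any nonmaximal attempt becomes maximal on appending some $y$ with $R(x_0,y)$. Conversely, a maximal member containing $[x,x]$ supplies a $y$ with $R(x,y)$. This proves (2). ∎

*Proof of Theorem 4.5.* (1) If $a\in C$ and $C\succeq B$, then $\{a\}\cup(C\cap B^-)\succeq B$. So for each finite $B$, the existence of a static reply is decidable, and static tenability is $\Pi^0_1$.

Andrews et al. (2026, Theorem 4.5) prove that the winner of the strong tenability game is unchanged when each move adds only one argument. In that game Opp must add a threat, and Pro must add an attacker of that threat. Starting from a singleton, the game is therefore computably finitely branching. By König's lemma, Opp wins exactly when he can force a win within some finite number of rounds. This is a $\Sigma^0_1$ condition.

(2) Both upper bounds follow from the proof of Proposition 4.1(2). For hardness, let $W\subseteq\mathbb N$ be $\Sigma^1_1$-complete, and apply Lemma 7.7 to
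$$\mathcal T_e=\{A\subseteq\mathbb N:A=\emptyset\text{ or }e\in W\}.$$
Then $e\in W$ if and only if $\{0\}$ is tenable, if and only if $0$ belongs to a tenable set.

(3) and (4) A set is maximal tenable when it is tenable and no proper superset is tenable. This is a conjunction of a $\Sigma^1_1$ and a $\Pi^1_1$ condition, which gives both upper bounds.

Every $\Sigma^1_2$ set has the form $\{e:\exists x\,\exists y\,R_e(x,y)\}$, and every $\Pi^1_3$ set has the form $\{e:\forall x\,\exists y\,R_e(x,y)\}$, with $R_e$ uniformly $\Pi^1_1$. Lemmas 7.7 and 7.8 give the required reductions. ∎

*Proof of Theorem 4.6.* Provably in ZFC, the set of constructible reals is $\Sigma^1_2$ (Jech 2003, Chapter 25). Fix a $\Pi^1_1$ formula $R$ such that $x$ is constructible exactly when $\exists y\,R(x,y)$. Apply Lemma 7.7 to $\mathcal T_R$. This gives one explicit program for an AF.

All the preceding arguments are carried out in ZFC. By Lemma 7.8(2), ZFC proves that every tenable set of this AF lies in a maximal one if and only if every real is constructible. The latter statement holds in Gödel's constructible universe and fails after adding a Cohen real. ∎
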